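# Signal Detection Determines the Optimal Convergence Exponent of Stochastic Approximation in Any Nondegenerate Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum point of a strongly convex function with Lipschitz gradient and Hölder smoothness $\gamma\ge2$ is sought from values measured in additive noise that does not react to the algorithm. The noise may be any stationary process satisfying one nondegeneracy condition, which holds, for example, if it has an arbitrarily small uniform white component. No moments, independence, mixing, or ergodicity are required. In fixed dimension, accuracy $\varepsilon$ is shown to require as many measurements as detection of a freely chosen signal of amplitude $\varepsilon^{\gamma/(\gamma-1)}$ in the same noise. The equivalence holds up to logarithmic factors in the number of measurements and constant factors in the amplitude and the error probability. The randomized algorithm that attains the bound needs the noise model only for speed: a wrong answer is improbable for every fixed noise sequence. Not knowing which of $W$ models is true costs a factor of about $\ln W$. The optimal exponent is calculated for a class of dependent non-Gaussian noises.

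## 1. INTRODUCTION

We begin with the scalar problem. The minimum point $\theta^*$ of an unknown function $f$ has to be found from the measurements
$$y_t=f(x_t)+v_t,\qquad t=1,\dots,n,\tag{1}$$
where the experimenter selects the points $x_t$ and $v_t$ is noise. Kiefer and Wolfowitz [1] solved it by a recursion driven by finite differences, and Fabian [2] showed that smoothness of $f$ can accelerate convergence. Polyak and Tsybakov [3] found that, for strongly convex functions of smoothness $\gamma$ and regular independent noise, the best order of the mean-square error is $n^{-(\gamma-1)/\gamma}$.

The algorithms of [3], like that of Spall [4], perturb the measurement point at random. Granichin [5] and Polyak and Tsybakov [6] observed that such a perturbation also neutralizes noise that is neither centered nor independent. Granichin [7] proved that the order $n^{-(\gamma-1)/\gamma}$ is retained, with one or two measurements per step, in any noise that has bounded second moments and is independent of the current perturbation. In dimension $d$ the order is $(d^2/n)^{(\gamma-1)/\gamma}$. The upper bound is due to Akhavan, Chzhen, Pontil, and Tsybakov [8], and matching lower bounds for white Gaussian noise were obtained in [9, 10]. Markov noise was studied in [11].

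These rates are optimal for regular noise or for the worst noise of a class. They do not tell us what can be achieved in a given noise. For example, let $v_t=\zeta_t-\zeta_{t-1}$ with independent uniform $\zeta_t$, which is the usual model of a noise-shaping quantizer. We shall see that the optimal mean-square error is then $n^{-4(\gamma-1)/\gamma}$, whereas Gaussian noise with the same covariance gives $n^{-3(\gamma-1)/\gamma}$, both up to logarithms. Which characteristic of the noise governs the rate in general?

There is a natural candidate. Two admissible functions whose minimum points are $\varepsilon$ apart may differ by only $\delta\asymp\varepsilon^{\gamma/(\gamma-1)}$ everywhere. An optimization algorithm must therefore be able to notice some signal of amplitude $\delta$ in the noise. Let $m(\delta)$ be the number of observations needed for this when the signal is chosen in the most favorable way. Our main result is that, for every nondegenerate stationary noise and in fixed dimension, about
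$$m\bigl(\varepsilon^{\gamma/(\gamma-1)}\bigr)$$
measurements are also sufficient, up to logarithms. The function class thus enters the optimal exponent only through $\gamma/(\gamma-1)$, and the noise enters only through a test of two hypotheses.

For independent observations, the connection between testing and estimation rates is classical [12, 13], but it is not automatic. Compton and Valiant [14] showed that, at a given sample size, the two-point bound can be off by an arbitrarily large factor even for a location parameter in known symmetric noise. In our problem there are three obstacles:

1. A detector recognizes one exactly specified signal, which may depend on earlier observations, and this signal cannot be produced by an unknown function.
2. The response of the detector need not be monotone in the amplitude, and it may be useless for large amplitudes.
3. Repeated runs of the detector are not independent.

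We overcome the first obstacle by switching the signal on one binary digit at a time, since a two-valued signal can be produced by alternating between two measurement points. This yields an instrument that measures a difference of two values of $f$, but only within a narrow window around a guess. To overcome the second, we start with a very small trial step and double it repeatedly, extrapolating so as to stay in the window. To overcome the third, we calibrate the instrument on randomly chosen time intervals, so that only the experimenter's own randomness is averaged.

Several of these devices have precedents. The telescoping over digits is a hybrid argument [15], and the doubling resembles phase estimation [16]. Randomly placed training is used in communication over individual noise sequences [17], and we merge detectors by exponential weighting [18]. The use of concentration on the sphere and of random orthonormal bases follows [8, 10]. The lower bound is the usual two-point argument, with the functions of [9] and a hidden random direction as in [10]. The contribution of this paper is the reduction of optimization to detection.

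## 2. STATEMENT OF THE PROBLEM AND MAIN ASSUMPTIONS

Let $f:\mathbb R^d\to\mathbb R$ be observed according to (1). An algorithm selects the points $x_t\in\mathbb R^d$ and the estimate $\widehat\theta$ using earlier measurements and its own random numbers. The whole sequence $\{v_t\}$ is independent of these random numbers, and it may be deterministic. In contrast to [7], the noise may not react to earlier perturbations, and $f$ contains no random parameter. All maps are assumed to be measurable.

The class $\mathcal F$ consists of the functions satisfying the following conditions.

**(A.1)** The function $f$ is strongly convex with constant $\mu>0$, and its minimum point $\theta^*$ lies in the Euclidean unit ball $\Theta$.

**(A.2)** The gradient of $f$ is Lipschitz with constant $A>\mu$.

**(A.3)** The function $f$ is $\ell$ times continuously differentiable, and
$$\|f^{(\ell)}(x)-f^{(\ell)}(x')\|\le M\|x-x'\|^\rho$$
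in the operator norm of multilinear forms. Here $M>0$, $0<\rho\le1$, and $\gamma=\ell+\rho\ge2$. For $\gamma=2$ we take $M=A$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma,\mu,A,M$.

Our knowledge of the noise is described by a family $\mathcal V$ of laws of the sequence $\{v_t\}$.

**(B.1)** If $\mathcal V$ contains the law of $(v_1,v_2,\dots)$, it also contains that of $(v_2,v_3,\dots)$. For every $\eta>0$ there is $T=T(\eta)\ge1$ such that $\mathrm P\{|v_1|>T\}\le\eta$ throughout $\mathcal V$.

**(B.2)** (Nondegeneracy.) There are $L\ge1$ and $\beta\in(0,1]$ with the following property. If $\pi_t=\pi_t(v_1,\dots,v_{t-1})$ and $|\pi_t|\le r$, then on any $m$ consecutive instants the laws of $\{v_t+\pi_t\}$ and $\{v_t\}$ differ by at most $Lmr^\beta$ in total variation.

Any single stationary process satisfies (B.1). Condition (B.2) says that sufficiently small signals are invisible, and only $\ln L$ will enter the bounds.

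Every noise satisfies (B.2), with $L=1/\varsigma$ and $\beta=1$, after independent variables uniform on $[-\varsigma,\varsigma]$, $\varsigma\le1$, are added to it. Indeed, given the original noise and the past, each added variable is shifted by at most $r$, and the resulting total variation distances add up. Here $\varsigma$ may be as small as any power of the required accuracy. For the upper bounds, the experimenter may add these variables to the measurements.

*Statement of the problem.* We wish to determine $N(\varepsilon,\eta)$, the least number of measurements with which some algorithm ensures
$$\mathrm P\{\|\widehat\theta-\theta^*\|>\varepsilon\}\le\eta$$
for all $f\in\mathcal F$ and all noises in $\mathcal V$.

We compare this with a problem that involves no function. A *detector* of length $m$ and amplitude $\delta$ observes $z_1,\dots,z_m$. Before each observation it chooses $u_t\in[-\delta,\delta]$ using $z_1,\dots,z_{t-1}$ and its own random numbers. At the end it outputs a decision $\chi\in\{0,1\}$ between the hypotheses
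$$H_0:\ z_t=v_t,\qquad H_1:\ z_t=v_t+u_t.$$
Its *error* is $\mathrm P_0\{\chi=1\}+\mathrm P_1\{\chi=0\}$. We denote by $m(\delta,\eta)$ the least length of a detector of amplitude $\delta$ whose error is at most $\eta$ throughout $\mathcal V$.

A detector is *invariant* if its signals and its decision do not change when a constant is added to all the observations.

## 3. TRIAL PERTURBATIONS AND THE ALGORITHM

The inputs of the algorithm are $\varepsilon\in(0,1)$, $\eta\in(0,1/50)$, numbers $L,T\ge1$ and $\beta\in(0,1]$, and a *library* of detectors $\mathcal D_1,\dots,\mathcal D_W$ of length $m$ and amplitude $\delta=c_1\delta_\varepsilon$. Here $c_1\le1$ is a sufficiently small constant, and we put
$$\delta_\varepsilon=\frac{\varepsilon^{\gamma/(\gamma-1)}}{\sqrt d},\qquad 
\Lambda=\frac1\beta\ln\frac{LTmd\ln(3W)}{\beta\delta\eta}.\tag{2}$$
The constants $C$ in this section are sufficiently large and are fixed in the order of their appearance.

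**Step 1. Merging the library.** We first construct one invariant detector $\mathcal D$. Take a grid in $[-T,T]$ with spacing $r=(\eta/(Lm))^{1/\beta}$. An *expert* is a pair consisting of a detector $\mathcal D_i$ and a grid point $a$. It runs $\mathcal D_i$ on the observations $z_t-z_1+a$. The number $W'$ of experts satisfies $\ln W'\le\ln W+C\Lambda$.

The detector $\mathcal D$ sets $u_1=0$ and then plays $B_0=\lceil C(\Lambda+\ln W)\rceil$ rounds of length $m$. In round $k$ it draws an expert from a distribution $p_k$ and, independently, a fair sign $\Delta_k$. It uses the expert's signal if $\Delta_k=1$ and the zero signal otherwise. In both cases it records the expert's decision $\chi_k$.

For a fixed noise, define the *gain* $Q_k\in[-1,1]$ of an expert as its probability of deciding 1 in round $k$ when its signal is added, minus the same probability when the signal is not added. If $\Delta_k=-1$, then under either hypothesis $\mathcal D$ sees $v_t-v_1$ throughout the round, so it can calculate the gains of all the experts. Starting from the uniform distribution $p_1$, it sets
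$$p_{k+1}\propto p_k\exp\Bigl(\iota_kQ_k\sqrt{2\ln W'/B_0}\Bigr),\qquad \iota_k=\mathbf 1\{\Delta_k=-1\}.$$
Its final decision is 1 if $\sum_k\Delta_k\chi_k>B_0/8$.

The detector $\mathcal D$ is invariant and has length $m'=1+mB_0$. By invariance, we may add $\delta$ to all its signals. From now on $u_t\in[0,2\delta]$.

**Step 2. A chain of perturbations.** Put $s_k=2^{1-k}\delta$ and take $K=\lceil C\Lambda\rceil$, so that $K\ge\Lambda+1$ and
$$Lm'\bigl((K+1)s_K\bigr)^\beta\le\eta.\tag{3}$$
Whenever $\mathcal D$ asks for a signal $u_t$, we find its binary digits $b_{tk}\in\{0,1\}$, for which
$$0\le u_t-\sum_{k=1}^Ks_kb_{tk}\le s_K.$$
The signal actually supplied will be $\sum_ka_kb_{tk}$, with a random vector of amplitudes $a=(a_1,\dots,a_K)$.

Consider a chain of boxes in $\mathbb R^K$ that starts with $[0,s_K]^K$. For $k=1,\dots,K$ in turn, double the $k$th side repeatedly until it becomes $[0,s_k]$. Then replace it repeatedly by its right half until it becomes $[s_k-s_K,s_k]$.

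The chain has $J=K(K-1)$ transitions, which we call *links*. Link $j$ changes a single side, with index $k_j$. It passes either from the left half of an interval $I_j$ to the whole of $I_j$, or from the whole of $I_j$ to its right half. We write $2\sigma_j$ for the length of $I_j$, so that $s_K\le\sigma_j\le\delta$.

Let $\mathcal L$ be the maximum of $|P|$ on $[0,2\ell]$ over all polynomials $P$ of degree at most $\ell$ with $|P(i)|\le1$ for $i=0,\dots,\ell$. Put
$$C_*=2\mathcal L+1,\qquad \xi=\frac1{6C_*J},\qquad w_j=\xi\sigma_j.$$
The number $w_j$ is the *window* of link $j$.

**Step 3. Comparing two values of the function.** Time is divided into *blocks* of length $m'$, and the blocks are grouped into *series* of $B=\lceil CJ^5\Lambda\rceil$ blocks. At the start of a series, every link has a *request* $(x,e,\lambda,\tau)$, supplied by Step 4. The request asks for the difference
$$D=f(x+\lambda e)-f(x-\lambda e)$$
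and offers the guess $\tau$.

For each block, we independently draw a uniform link $j$, a fair sign $\Delta$, and one of two equiprobable modes. The amplitudes $a_k$ with $k\ne k_j$ are drawn uniformly from the sides that link $j$ leaves unchanged. We then run $\mathcal D$ with fresh random numbers as follows.

*Calibration mode.* Draw $a_{k_j}$ uniformly from the right half of $I_j$ if $\Delta=1$, and from the left half otherwise. Measure at $x_t=0$ and give the detector $z_t=y_t+\sum_ka_kb_{tk}$.

*Comparison mode.* Draw $a_{k_j}$ from the symmetric triangular density on $I_j$. Using the request of link $j$, set
$$x_t=x+\Delta(2b_{tk_j}-1)\lambda e,\qquad 
z_t=y_t-\Delta\tau b_{tk_j}+\sum_ka_kb_{tk}.\tag{4}$$

Let $\chi$ be the decision of $\mathcal D$ in the block. At the end of the series we form
$$G_j=\frac{4J}B\sum_{\text{calibration blocks of }j}\Delta\chi,\qquad 
X_j=\frac{2J}B\sum_{\text{comparison blocks of }j}\Delta\chi.$$
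If $G_j\ge1/(2J)$, the request of link $j$ receives the reply
$$\widehat D=\tau+\sigma_jX_j/G_j.\tag{5}$$
Otherwise the request remains pending.

**Step 4. Descent.** Each link runs its own copy of the following routine with $w=w_j$. Define $h$ by
$$M'(\ell h)^\gamma=w/C_*,\qquad M'=CM\sqrt{\Lambda/d}.\tag{6}$$
Put $h_k=2^{-k}h$, and take $k_0=\lceil C\Lambda\rceil$ so that $\ell h_{k_0}\le\min\{1,w/(6A)\}$ for every link. This is possible because $w\ge\exp(-C\Lambda)$ and $h\le C\sqrt d$.

To estimate the derivative at $x$ along a unit vector $e$, go through the levels $k=k_0,\dots,0$. At level $k$, request the differences with $\lambda=ih_k$, $i=1,\dots,\ell$. Let $\widehat P_k$ be the polynomial of degree at most $\ell$ that vanishes at zero and interpolates the replies. The guesses are $\tau=0$ at level $k_0$ and $\tau=\widehat P_{k+1}(\lambda)$ at the other levels. The estimate of the derivative is $\widehat P_0'(0)/2$.

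Doing this along the vectors of a fresh uniformly random orthonormal basis gives a gradient estimate $\widehat g(x)$. The routine makes $\lceil(A/\mu)\ln(2/\varepsilon)\rceil$ iterations
$$\widehat\theta_{i+1}=\mathcal P_\Theta\bigl(\widehat\theta_i-\widehat g(\widehat\theta_i)/A\bigr),\qquad\widehat\theta_0=0,\tag{7}$$
where $\mathcal P_\Theta$ is the projection on $\Theta$. Every copy needs the same number $R\le Cd\Lambda^2$ of replies.

As soon as some copy finishes, its last iterate is the *answer* of the algorithm. If none has finished after $2JR$ series, the algorithm gives no answer. The number of measurements is therefore at most
$$2JRBm'\le Cd\,m\,\Lambda^{15}(\Lambda+\ln W).\tag{8}$$

## 4. CONVERGENCE RATE

The first theorem establishes the equivalence of optimization and detection.

**Theorem 1.** *Let $\mathcal V$ satisfy* (B.1) *and* (B.2), *and let $0<\varepsilon\le c$ and $0<\eta<1/50$. Then*
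$$N(\varepsilon,41\eta)\le Cd\,\Lambda^{16}\,m(c_1\delta_\varepsilon,\eta),\tag{9}$$
*where $\Lambda$ is given by* (2) *with $W=1$, $T=T(\eta)$, and $m=m(c_1\delta_\varepsilon,\eta)$. Conversely, $N=N(\varepsilon,\eta)$ satisfies*
$$N\ge m\Bigl(C\delta_\varepsilon\sqrt{\min\{d,\ln(N/\eta)\}},\ 3\eta\Bigr).\tag{10}$$

All proofs are given in the Appendix. Define the *detection exponent* of the noise by
$$\nu=\lim_{\eta\to0}\ \limsup_{\delta\to0}\frac{\ln m(\delta,\eta)}{\ln(1/\delta)}.$$

**Corollary.** *Under* (B.1) *and* (B.2), *we have $0\le\nu\le2$, and for every fixed $d$,*
$$\lim_{\eta\to0}\ \limsup_{\varepsilon\to0}\frac{\ln N(\varepsilon,\eta)}{\ln(1/\varepsilon)}=\frac{\gamma}{\gamma-1}\,\nu.$$
*The same holds with $\liminf$ in place of $\limsup$, both here and in the definition of $\nu$.*

The rate of [3, 7] corresponds to the largest value, $\nu=2$. For white Gaussian noise, (9) gives $d^2\varepsilon^{-2\gamma/(\gamma-1)}$ up to logarithms. This is the minimax order of [8–10], so the factor $d$ in (9) cannot be dropped in general.

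The upper bound follows from a stronger statement, whose first part assumes nothing about the values of the noise. We say that a detector *serves* a noise at level $\eta'$ if the following conditions hold:

- the noise satisfies (B.2) with the constants $L,\beta$;
- $\mathrm P\{|v_t|>T\}\le\eta'$ for all $t$;
- the detector has error at most $\eta'$ at whatever fixed instant it is started.

Stationarity is not required here.

**Theorem 2.** *For every $f\in\mathcal F$, the algorithm of Section 3, whose number of measurements is bounded by* (8), *has the following properties.*

(a) *For every fixed real sequence $\{v_t\}$, the probability that it gives an answer farther than $\varepsilon$ from $\theta^*$ is at most $\eta$.*

(b) *If some detector of the library serves the noise at a level $\eta'\ge\eta$, then with probability at least $1-41\eta'$ it gives an answer within $\varepsilon$ of $\theta^*$.*

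A wrong noise model may thus leave us without an answer, but it is unlikely to produce a false one.

Theorem 2 also bounds the price of not knowing the noise. Suppose that each stationary noise in a family satisfying (B.1) and (B.2) has its own detector of length $m$, amplitude $\delta$, and error $\eta$. Suppose also that the laws of $m$ consecutive values can be split into $W$ groups of diameter $\eta$ in total variation. Then one detector from each group serves the whole group at level $3\eta$. If $W$ is polynomial in $m$, only a logarithmic factor is lost.

The constants of the noise and the detection time need not be known either.

**Theorem 3.** *Let $0<\varepsilon<1$ and $0<\eta<1/50$, and let $\mathcal D_1,\mathcal D_2,\dots$ be detectors of amplitude $c_1\delta_\varepsilon$ and lengths $m_1,m_2,\dots$. There is a sequential algorithm that does not use $L,T,\beta$ and has property* (a) *of Theorem 2 for every $f\in\mathcal F$. If some $\mathcal D_i$ serves the noise at level $\eta$ with some constants $L,T,\beta$, then with probability at least $1-41\eta$ this algorithm answers within*
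$$Cd\,\overline m\,\ln^{32}\frac{\overline md}{\varepsilon\eta},\qquad \overline m=\max\{m_i,\,i,\,L,\,T,\,2^{1/\beta}\},$$
*measurements.*

In particular, for any countable collection of families satisfying (B.1) and (B.2), one algorithm attains the optimal exponent of each of them in fixed dimension. It suffices to list their shortest detectors.

## 5. EXAMPLES

In this section and in the proof of Theorem 4, the constants may also depend on the noise model.

**Example 1. Dependent non-Gaussian noise.** Let $\mathsf S$ be the backward shift, and let $\{v_t\}$ be the stationary solution of
$$\mathsf a(\mathsf S)v_t=\mathsf b(\mathsf S)\zeta_t.\tag{11}$$
Here $\mathsf a$ and $\mathsf b$ are real polynomials with $\mathsf a(0)=\mathsf b(0)=1$. We assume that $\mathsf a$ has no zeros in the closed unit disk and $\mathsf b$ has none in the open unit disk. Let $q\ge0$ be the largest multiplicity of a zero of $\mathsf b$ on the unit circle.

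The innovations $\zeta_t$ are independent and identically distributed, and they have a finite absolute moment of some positive order. Their density $p_\zeta$ is assumed to satisfy
$$H(x):=1-\int\sqrt{p_\zeta(y)p_\zeta(y-x)}\,dy\ \asymp\ \min\{1,|x|^\alpha\},\qquad0<\alpha\le2.$$
For example, $\alpha=2$ for the Gaussian law and $\alpha=1$ for the uniform law.

**Theorem 4.** *Under these assumptions, the noise* (11) *satisfies* (B.2), *its detection exponent is $\nu=1/(q+1/\alpha)$, and for $0<\delta,\eta\le1/2$,*
$$c\,\delta^{-\nu}\le m(\delta,\eta)\le C\,\delta^{-\nu}\ln\frac1{\delta\eta}.$$
*For fixed $d$, the minimax value of $\mathrm E\|\widehat\theta-\theta^*\|^2$ over $\mathcal F$ after $n$ measurements equals, up to logarithmic factors,*
$$n^{-2\left(q+\frac1\alpha\right)\frac{\gamma-1}\gamma}.$$

The two rates quoted in the Introduction correspond to $q=1$ with $\alpha=1$ and $\alpha=2$. The uniform noise used in the simulation of [7] has $q=0$ and $\alpha=1$. Its optimal mean-square error is, up to logarithms, the square of the order guaranteed there.

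**Example 2. Deterministic noise of finite dimension.** Let $\mathcal V$ consist of uniformly bounded deterministic sequences, and let $Z\subset\mathbb R^m$ be the set of all their segments of length $m$. Suppose that, for some $s<m$ and every $r\le1$, the set $Z$ can be covered by $Cr^{-s}$ cubes of side $r$. This holds, for any $m>s$, for the outputs of a dynamical system with a bounded state space in $\mathbb R^s$ and known Lipschitz transition and output maps. The initial state is unknown, and the system may be chaotic.

Add independent variables uniform on $[-r,r]$ to the measurements, so that (B.2) holds with $L=1/r$ and $\beta=1$. Choose the signal uniformly in $[-\delta,\delta]^m$, and decide 0 if the observations lie within $r$ of $Z$ in the maximum norm.

Under $H_0$ this detector never errs. Under $H_1$, comparison of volumes bounds its error by $Cr^{-s}(3r/(2\delta))^m$, which is at most $\eta$ for $r=c(\eta\delta^m)^{1/(m-s)}$. By Theorem 2,
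$$N(\varepsilon,41\eta)\le Cd\ln^{16}\frac d{\varepsilon\eta}.$$
In such noise the error can be made to decrease faster than any power of $n$.

## 6. CONCLUSIONS

For smooth strongly convex functions in fixed dimension and nondegenerate stationary noise, finding the optimal convergence exponent amounts to finding the weakest detectable signal. The exponent guaranteed by the classical randomized algorithms is the worst case of this rule. Randomization also makes it safe to exploit a detailed model of the noise, because the reliability of the answer does not depend on the model.

The algorithm was designed for the proof. The powers of the logarithms are large, and we have not tried to optimize them. The upper and lower bounds differ by a factor $d$, so the exact dependence on the dimension in general noise remains open. Noise that reacts to the measurement points is also not covered.

## APPENDIX

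**Lemma 1.** *If some detector of the library serves the noise at a level $\eta'\ge\eta$, then $\mathcal D$ has error at most $8\eta'$ at whatever fixed instant it is started.*

**Proof.** Number the instants from the start of $\mathcal D$, and consider its signals before the addition of $\delta$. Under $H_0$, the decision $\chi_k$ does not depend on $\Delta_k$. Hence, given the noise, the sums of $\Delta_k\chi_k$ form a martingale. By Azuma's inequality, the decision 1 has probability at most $\eta/2$.

Consider $H_1$, and let $\mathcal D_i$ serve the noise. If $|v_1|\le T$, let $a^*$ be the grid point nearest to $v_1$ and put $\pi=a^*-v_1$. Otherwise put $\pi=0$. Let $Q_k^*$ be the gain of $\mathcal D_i$ on the noise $v_t+\pi$ in round $k$. For $|v_1|\le T$, it is the gain of the expert $(\mathcal D_i,a^*)$.

Since $|\pi|\le r$ and $\pi$ depends only on the past, (B.2) gives
$$\mathrm E(1-Q_k^*)\le\eta'+2\eta\le3\eta'.$$
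The variables $1-Q_k^*$ are nonnegative. By Markov's inequality, with probability at least $1-7\eta'$ we have both $|v_1|\le T$ and $\sum_kQ_k^*\ge B_0/2$. Fix a realization of the noise with these properties.

For any sequence of gains in $[-1,1]$, exponential weighting loses at most $\sqrt{2B_0\ln W'}$ against any expert [18, Theorem 2.2]. Let $(p_k,Q_k)$ denote the mean gain under $p_k$. By the choice of $B_0$,
$$\sum_k\iota_k(p_k,Q_k)\ge\sum_k\iota_kQ_k^*-B_0/16.$$
Given the earlier rounds, both $\Delta_k\chi_k$ and $\iota_k(p_k,Q_k)$ have mean $(p_k,Q_k)/2$. Therefore
$$Y_k=\Delta_k\chi_k-\iota_k(p_k,Q_k)+(\iota_k-\tfrac12)Q_k^*$$
are martingale differences bounded by 3, and
$$\sum_k\Delta_k\chi_k\ge\sum_kY_k+\frac12\sum_kQ_k^*-\frac{B_0}{16}\ge\sum_kY_k+\frac{3B_0}{16}.$$
By Azuma's inequality, the right-hand side exceeds $B_0/8$ except with probability at most $\eta/2$. The total error is at most $7\eta'+\eta$. ∎

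Now fix the noise in one block. For $a\in\mathbb R^K$, let $\Phi(a)$ be the probability that $\mathcal D$ decides 1 when it is given
$$z_t=v_t+\sum_ka_kb_{tk},$$
where the digits are those of the signals it asks for in this run. Let $\psi_j:\mathbb R\to[0,1]$ be the function of $a_{k_j}$ obtained by averaging $\Phi$ over the other sides of link $j$. Let $\Gamma_j$ be the mean of $\psi_j$ over the right half of $I_j$ minus its mean over the left half.

The numbers $\Gamma_j$ depend on the noise in the block, but not on $f$ or on the state of the algorithm. Denote by $\overline\Gamma_j$ their averages over a series, and call the series *good* if $\sum_j\overline\Gamma_j\ge1$.

**Lemma 2.** *Under the assumption of Lemma 1, at least half of the $2JR$ series are good with probability at least $1-40\eta'$.*

**Proof.** Whichever of the two forms link $j$ has, it changes the mean of $\Phi$ over the box by $\Gamma_j/2$. Hence $\sum_j\Gamma_j=2Q$, where $Q\le1$ is the mean of $\Phi$ over the last box minus its mean over the first.

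In the first box, the supplied signal differs from zero by at most $Ks_K$. In the last box, it differs from $u_t$ by at most $(K+1)s_K$. Once $a$ and the random numbers of $\mathcal D$ are fixed, these differences are functions of the earlier noise values. The two runs are therefore runs under $H_0$ and $H_1$ in noises perturbed as in (B.2). By (3) and Lemma 1,
$$\mathrm E(1-Q)\le8\eta'+2\eta\le10\eta'.$$
Markov's inequality, applied to the average of $1-Q$ over a series, shows that the series is not good with probability at most $20\eta'$. A second application, to the fraction of such series, proves the lemma. ∎

**Lemma 3.** *Fix any noise sequence. With probability at least $1-\eta/2$, the following statements hold in all the series that the algorithm executes.*

(i) *If a request of link $j$ satisfies $|D-\tau|\le w_j$ and receives a reply, then $|\widehat D-D|\le w_j/C_*$.*

(ii) *In every good series, at least one request receives a reply.*

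**Proof.** Condition on everything preceding a series, which fixes the requests. Fix $j$ and write $\sigma=\sigma_j$ and $\kappa=D-\tau$. By invariance of $\mathcal D$, the mean of $\Delta\chi$ in a calibration block of link $j$ is $\Gamma_j/2$. Thus $\mathrm EG_j=\overline\Gamma_j$.

In a comparison block, (4) gives
$$z_t=f(x-\Delta\lambda e)+v_t+\sum_ka_kb_{tk}+\Delta\kappa\,b_{tk_j}.$$
The first term is constant in the block and has no effect. The last term shifts $a_{k_j}$ by $\Delta\kappa$. Hence the mean of $\Delta\chi$ is $(\Psi(\kappa)-\Psi(-\kappa))/2$, where
$$\Psi(\kappa)=\int\psi_j(\overline a+s+\kappa)\frac{(\sigma-|s|)_+}{\sigma^2}\,ds$$
and $\overline a$ is the midpoint of $I_j$.

Although $\psi_j$ is merely measurable, we may differentiate the kernel:
$$\Psi'(\kappa)=\frac1{\sigma^2}\left(\int_0^\sigma-\int_{-\sigma}^0\right)\psi_j(\overline a+s+\kappa)\,ds.$$
So $\Psi'(0)=\Gamma_j/\sigma$. Since $0\le\psi_j\le1$, the function $\Psi'$ is Lipschitz with constant $2/\sigma^2$. It follows that
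$$\bigl|\mathrm EX_j-\overline\Gamma_j\kappa/\sigma\bigr|\le\kappa^2/\sigma^2.\tag{12}$$

The noise is fixed and the draws in different blocks are independent. Therefore each of $G_j$ and $X_j$ is an average of $B$ independent variables that are bounded by $4J$ and have second moments at most $8J$. By Bernstein's inequality, each deviates from its mean by more than $\xi^2$ with probability at most $2\exp(-B\xi^4/(22J))$. There are at most $4J^2R$ such statistics in all, and $\ln(4J^2R/\eta)\le C\Lambda$. By the choice of $B$, with probability at least $1-\eta/2$ no deviation exceeds $\xi^2$.

On this event, if $|\kappa|\le\xi\sigma$ and $G_j\ge1/(2J)$, then (5) and (12) yield
$$|\widehat D-D|=\frac{|\sigma X_j-\kappa G_j|}{G_j}\le2J\Bigl(\sigma\xi^2+\frac{\kappa^2}\sigma+|\kappa|\xi^2\Bigr)\le6J\xi^2\sigma=\frac{w_j}{C_*}.$$
This proves (i). In a good series some $\overline\Gamma_j$ is at least $1/J$, and then $G_j\ge1/J-\xi^2\ge1/(2J)$. This proves (ii). ∎

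**Proof of Theorem 2.** Fix the noise sequence, and consider one copy of the routine at a point $x\in\Theta$. Let $\mathcal T(z)$ be the Taylor polynomial of degree $\ell$ of $f(x+z)$, and let $\mathcal R(z)$ be the remainder. Condition (A.3) gives $\|\nabla\mathcal R(z)\|\le M\|z\|^{\gamma-1}$. Put
$$D(\lambda)=f(x+\lambda e)-f(x-\lambda e),\qquad P(\lambda)=\mathcal T(\lambda e)-\mathcal T(-\lambda e).$$
Then $P(0)=0$ and $P'(0)=2(\nabla f(x),e)$. As a function of the unit vector $e$, the difference $D(\lambda)-P(\lambda)$ is odd and Lipschitz with constant $2M\lambda^\gamma$.

A 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by more than $s$ with probability at most $2\exp(-cds^2)$ [19, Theorem 5.1.4]. Each basis is independent of the point at which it is used, and all the copies together make at most $JR$ requests. By (6) and the union bound, with probability at least $1-\eta/2$ all the requests satisfy
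$$|D(\lambda)-P(\lambda)|\le M'\lambda^\gamma\le w/C_*.\tag{13}$$
Suppose that both (13) and the conclusions of Lemma 3 hold. This event has probability at least $1-\eta$.

We show by induction over the levels that every guess lies in the window. At level $k_0$ we have $\lambda\le1$, so (A.1) and (A.2) give $|D(\lambda)|\le6A\lambda\le w$.

Suppose that the guesses at level $k$ lie in the window. By Lemma 3(i) and (13),
$$|\widehat P_k(ih_k)-P(ih_k)|\le2w/C_*,\qquad i=0,\dots,\ell.\tag{14}$$
The nodes of level $k-1$ belong to $[0,2\ell h_k]$. By the definition of $\mathcal L$ and (13), at these nodes
$$|\widehat P_k(\lambda)-D(\lambda)|\le(2\mathcal L+1)w/C_*=w.$$
This completes the induction.

Inequality (14) with $k=0$ implies $|\widehat P_0'(0)-P'(0)|\le Cw/h$. Using (6), the bound $w\le\delta/\Lambda$, and $\gamma\ge2$, we obtain
$$\|\widehat g(x)-\nabla f(x)\|\le\frac{C\sqrt d\,w}h\le C(\sqrt d\,w)^{\frac{\gamma-1}\gamma}\Lambda^{\frac1{2\gamma}}\le C(\sqrt d\,\delta)^{\frac{\gamma-1}\gamma}=Cc_1^{\frac{\gamma-1}\gamma}\varepsilon.$$
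The last constant $C$ does not depend on $c_1$. We choose $c_1$ so that the bound is at most $\mu\varepsilon/2$.

The map $x\mapsto x-\nabla f(x)/A$ is Lipschitz with constant $1-\mu/A$, and the projection is nonexpansive. Hence (7) gives
$$\|\widehat\theta_{i+1}-\theta^*\|\le\Bigl(1-\frac\mu A\Bigr)\|\widehat\theta_i-\theta^*\|+\frac{\mu\varepsilon}{2A}.$$
Every copy that finishes therefore ends within $\varepsilon$ of $\theta^*$. This proves (a).

If, in addition, at least $JR$ series are good, then some copy must finish. Otherwise Lemma 3(ii) would give at least $JR$ replies, while each of the $J$ copies would have received fewer than $R$. Together with Lemma 2, this proves (b). ∎

**Proof of Theorem 1.** By (B.1), a shortest detector for $\mathcal V$ serves every noise in $\mathcal V$ at level $\eta$. Apply Theorem 2 with $W=1$, and put $\widehat\theta=0$ when there is no answer. This gives (9).

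To prove (10), fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. For a unit vector $e$ and $0<h\le1$, put
$$f_0(x)=\frac{\mu+A}4\|x\|^2,\qquad g_e(x)=-c_0h^{\gamma-1}(e,x)\,\varphi(\|x\|^2/h^2).$$
The derivatives of $z\mapsto(e,z)\varphi(\|z\|^2)$ of each fixed order have operator norms bounded independently of $d$. Thus the Hessian of $g_e$ and the $\rho$-Hölder constant of $g_e^{(\ell)}$ are at most $Cc_0$.

For small $c_0$, both $f_0$ and $f_0+g_e$ belong to $\mathcal F$. The minimum point of the latter is $2c_0h^{\gamma-1}e/(\mu+A)$, because this point lies inside the region where the cutoff equals 1. Choose $h$ so that its norm is $3\varepsilon$, which is possible for $\varepsilon\le c$. Then
$$|g_e(x)|\le C\varepsilon^{\gamma/(\gamma-1)}\,|(e,x)|/\|x\|.\tag{15}$$

Take an algorithm that attains $N=N(\varepsilon,\eta)$, and let $\delta'$ be the amplitude in (10). We construct a detector as follows. It draws $e$ uniformly and runs the algorithm with the measurements $f_0(x_t)+z_t$. Its signal is $g_e(x_t)$, truncated to $[-\delta',\delta']$. It decides 1 if some truncation occurs or if $\|\widehat\theta\|>\varepsilon$.

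Under $H_0$ the algorithm works on $f_0$, and the points $x_t$ are independent of $e$. For fixed $x$ we have
$$\mathrm P\{|(e,x)|>s\|x\|\}\le2\exp(-ds^2/2),$$
and this probability is zero for $s\ge1$. By (15) and the union bound, truncation has probability at most $\eta$. The decision 1 therefore has probability at most $2\eta$.

Under $H_1$, a run without truncation coincides with the run on $f_0+g_e$. The decision 0 then implies that the algorithm has missed the minimum point by more than $\varepsilon$, which has probability at most $\eta$. The detector thus has length $N$ and error at most $3\eta$. ∎

**Proof of the Corollary.** For $\delta\le1$, take $u_t=\delta\Delta_t$ with independent fair signs, and consider the statistic $m^{-1}\sum_t\Delta_t\arctan z_t$. Given the noise, its terms are bounded and independent. Under $H_0$ their means vanish. Under $H_1$ their means are nonnegative, and they are at least $\delta/(1+(T+1)^2)$ whenever $|v_t|\le T$.

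For $T=T(\eta/4)$, at least half of the $m$ values satisfy $|v_t|\le T$ with probability at least $1-\eta/2$. Chebyshev's inequality now gives $m(\delta,\eta)\le C_{\eta,T}\,\delta^{-2}$. In particular, all the quantities in Theorem 1 are finite, and $\nu\le2$.

It also follows that $\Lambda=\mathcal O(\ln(1/\varepsilon))$ in (9) for fixed $\mathcal V$, $d$, and $\eta$. The amplitude in (10) is at most $C\varepsilon^{\gamma/(\gamma-1)}$, and $m$ is nonincreasing in both arguments. It remains to take logarithms in (9) and (10) and pass to the limits. ∎

**Proof of Theorem 3.** For $j=1,2,\dots$, run the algorithm of Section 3 with $m=W=L=T=2^j$ and $\beta=1/j$, and with $\eta2^{-j}$ in place of $\eta$. The library consists of $\mathcal D_1,\dots,\mathcal D_{2^j}$. Shorter detectors are padded with ignored observations, and those longer than $2^j$ are replaced by a trivial detector. Stop at the first answer. Property (a) follows by summing over $j$.

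Each stage, if reached, starts at a deterministic instant. Condition (B.2) remains true when $L$ is increased or $\beta$ is decreased. Hence Theorem 2(b), with $\eta'=\eta$, applies to the first stage for which $2^j\ge\overline m$. Up to this stage we have $\Lambda\le C\ln^2(\overline md/(\varepsilon\eta))$ and $\ln W\le\Lambda$. Summing (8) over the stages gives the assertion. ∎

**Proof of Theorem 4.** Put $\nu=\alpha/(1+q\alpha)$.

*Nondegeneracy and the lower bound.* Perturb the noise on $m$ consecutive instants as in (B.2). On these instants, this has the same effect as adding $\mathsf a(\mathsf S)\mathsf b(\mathsf S)^{-1}\pi_t$ to the innovations. The absolute values of the first $m$ Taylor coefficients of $\mathsf a/\mathsf b$ sum to at most $Cm^q$. So each innovation is shifted by a function of the earlier innovations that does not exceed $Cm^qr$ in absolute value.

Given the earlier perturbed innovations, the law of the next one is a mixture of such shifts of $p_\zeta$. By concavity, its Hellinger affinity to $p_\zeta$ is at least $1-C(m^qr)^\alpha$. Successive integration shows that the affinity of the joint laws is at least $1-Cm(m^qr)^\alpha$. The total variation distance is therefore at most
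$$\min\bigl\{1,\ C(mr^\nu)^{(1+q\alpha)/2}\bigr\}\le C\sqrt{mr^\nu}.$$
This gives (B.2) with $\beta=\nu/2$. Once its random numbers are fixed, the signal of a detector is such a perturbation with $r=\delta$. An error of at most $1/2$ therefore requires $m\ge c\delta^{-\nu}$.

*The upper bound.* Let $p\ge1$ bound the degrees of $\mathsf a$ and $\mathsf b$. Take $k=\lceil C_2\delta^{-\nu}\ln(1/(\delta\eta))\rceil$ with a large constant $C_2$, and put $m=(p+1)k$. Let $\exp(-\mathrm i\omega)$ be a zero of $\mathsf b$ of multiplicity $q$, with $\omega=0$ if $q=0$. Fix a smooth function $\varphi_1$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. Put
$$g_t=c\,\delta k^q\varphi_1(t/k-p)\cos\omega t,\qquad u_t=\mathsf a(\mathsf S)^{-1}\mathsf b(\mathsf S)g_t.$$
The operator $\mathsf b(\mathsf S)$ contains the factor $(1-\exp(\mathrm i\omega)\mathsf S)^q$. This factor maps $\varphi_1(t/k-p)\exp(\mathrm i\omega t)$ to a sequence of size $\mathcal O(k^{-q})$. The coefficients of $1/\mathsf a$ are absolutely summable, so $|u_t|\le\delta$ for small $c$.

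Apply $\mathsf b(\mathsf S)^{-1}\mathsf a(\mathsf S)$ to the observations, with zero initial conditions. Under $H_i$ the result is
$$\zeta_t+ig_t+\mathsf r_t,\qquad t=1,\dots,m.$$
The transient $\mathsf r_t$ is a linear function of the initial state $\mathbf s=(v_t,\zeta_t)_{-p<t\le0}$, which is independent of $\zeta_1,\dots,\zeta_m$. It satisfies $|\mathsf r_t|\le Cm^p\|\mathbf s\|$, and $\mathsf b(\mathsf S)\mathsf r_t=0$ for $t>p$.

We claim that no transient can cancel the signal. Write $\mathsf b(x)=\prod_{j=1}^p(1-\lambda_jx)$ with $|\lambda_j|\le1$, and let
$$\mathsf c(x)=\prod_{j=1}^p(1-\lambda_j^kx^k).$$
This polynomial is divisible by $\mathsf b$, and the absolute values of its coefficients sum to at most $2^p$. For $pk<t\le m$ we have $\mathsf c(\mathsf S)(g+\mathsf r)_t=g_t$. Hence $|g+\mathsf r|\ge2^{-p}|g_t|$ at one of the instants $t,t-k,\dots,t-pk$. These sets of instants are disjoint for different $t$.

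For large $k$, we have $|\cos\omega t|\ge1/2$ on a fixed positive fraction of any interval of length $k/2$. Thus every transient satisfies
$$\sum_{t=1}^mH(g_t+\mathsf r_t)\ge ck\min\{1,(\delta k^q)^\alpha\}\ge cC_2\ln\frac1{\delta\eta}.\tag{16}$$

By the moment assumption, $\|\mathbf s\|\le\eta^{-C}$ except with probability at most $\eta/8$. This ball has a net of at most $(m/\eta)^C$ points such that replacing $\mathbf s$ by the nearest point changes the conditional law of the filtered observations by at most $\eta/8$ in total variation. Choose the hypothesis whose likelihood, maximized over the net, is larger.

A difference of two transients is again a transient. So by (16), the affinity between the laws corresponding to different hypotheses and any two points of the net is at most $(\delta\eta)^{cC_2}$. The affinity bounds the probability that the wrong likelihood is at least the true one. Under each hypothesis the test therefore errs with probability at most
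$$\eta/4+(m/\eta)^C(\delta\eta)^{cC_2},$$
which is at most $\eta/2$ for large $C_2$.

*The mean-square error.* Apply (9) with $\eta=\varepsilon^2$. The moment assumption gives $\ln T(\eta)\le C\ln(1/\eta)$, and the estimate lies in $\Theta$. Hence $\varepsilon^{-\nu\gamma/(\gamma-1)}$ measurements, times a power of $\ln(1/\varepsilon)$, give a mean-square error of at most $C\varepsilon^2$.

Conversely, a mean-square error of at most $\varepsilon^2/100$ after $n$ measurements implies $n\ge N(\varepsilon,1/100)$. Then (10) gives $n\ge c\,\varepsilon^{-\nu\gamma/(\gamma-1)}$. ∎
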